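# Joint domain complementarity and sharp growth limits for the safeguards of the augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prado, Santos and Simões proved that feasible limit points of the augmented Lagrangian method satisfy the Domain Complementary Approximate Karush-Kuhn-Tucker (DCAKKT) condition when the multiplier estimates stay in a fixed box. We obtain a strictly stronger conclusion under the same hypotheses. We then let the radius of the box be a function $R(\rho)=o(\rho)$ of the penalty parameter, and determine exactly how fast it may grow. No constraint qualification is assumed. DCAKKT is guaranteed for all constraints with Lipschitz gradients if and only if $R$ is bounded, for all $C^\infty$ constraints if and only if $R=O(\rho^{1/4})$, and for all analytic constraints if and only if $R=o(\rho^{1/3})$. The exact limit is found for every Hölder class. It is also found under the Kurdyka-Łojasiewicz inequality, for every Hölder class with at least Lipschitz gradients. The stronger conclusion holds up to each of these limits.

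**Keywords:** Sequential optimality conditions, augmented Lagrangian method, elastic safeguards, nonlinear programming.

**AMS Classification:** 90C46, 90C30, 65K05

# 1 Introduction

We are interested in the feasible limit points of the augmented Lagrangian method applied to

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le 0,\quad h(x)=0, \tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ of class $C^1$.

In the absence of constraint qualifications, such points are described by sequential optimality conditions. When the multiplier estimates are kept in a fixed box [9], they satisfy the Approximate KKT (AKKT) condition [2] and its positive version PAKKT [1]. Under a Kurdyka-Łojasiewicz (KL) inequality, they also satisfy the complementary versions CAKKT and PCAKKT [5, 6]. Prado, Santos and Simões [18, Theorems 3.1 and 3.2] added the DCAKKT condition to this list and, under the KL inequality, its domain-and-image version DICAKKT. The AL-AKKT condition [3], which is formulated through the iterates themselves, gives the strongest possible statement for a fixed box. Recent results under weak constraint qualifications appear in [4, 15].

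A fixed box must be chosen before the size of the multipliers is known. De Marchi, Hoheisel and Mehlitz [11] therefore proposed *elastic* safeguards, which grow with the penalty parameter $\rho$. Birgin, De Marchi and Mehlitz [8] carried them over to problem (1), with radius proportional to $\rho^a$ for any $0<a<1/2$. For approximately stationary subproblem solutions, and without a constraint qualification, their guarantee is AKKT [8, Theorem 3.8]. This leaves open which rates of growth preserve the stronger conditions.

Our contribution improves [18, Theorems 3.1 and 3.2] in two ways. First, DCAKKT tests each constraint at its own point near the iterate. We show that one point can serve all the constraints. The resulting *joint* conditions, JDCAKKT and JDICAKKT, are strictly stronger than DCAKKT and DICAKKT. Second, we allow any radius $R(\rho)=o(\rho)$ and prove the classification below. Here *order* $s=k+\alpha$, with $0<\alpha\le1$, means class $C^{k,\alpha}$, so order $2$ means Lipschitz gradients.

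| Constraints | Condition | Guaranteed if and only if |
|---|---|---|
| order $1\le s\le2$ | (J)DCAKKT | $R=O(1)$ |
| order $2<s\le3$ | (J)DCAKKT | $R=O(\rho^{(s-2)/(2s-2)})$ |
| order $3<s\le\infty$ | (J)DCAKKT | $R=O(\rho^{1/4})$ |
| KL, order $2\le s<8/3$ | (J)DCAKKT | $R=O(\rho^{(3s-4)/(6s-4)})$ |
| KL, order $8/3\le s\le\infty$ | (J)DCAKKT | $R=o(\rho^{1/3})$ |
| KL, order $2\le s\le\infty$ | (J)DICAKKT | $R=O(\rho^{1/4})$ |
| analytic, or polynomial | (J)DCAKKT, (J)DICAKKT | $R=o(\rho^{1/3})$ |

"Guaranteed" refers to every feasible limit point of every run, on every problem of the class. Within each limit the joint condition holds, and beyond it even the condition of [18] can fail. The extension is not a consequence of the theory for fixed boxes, since it covers limit points that no run with a fixed box can reach (Example 4.6).

Section 2 defines the joint conditions and compares them with those of [18]. Section 3 proves that the growth limits are sufficient, and Section 4 proves that they are necessary. Section 5 closes with final remarks.

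**Notation** We adopt these conventions:

- $\|\cdot\|$ is the Euclidean norm, $\mathcal B[x,\epsilon]$ is a closed ball, $v_+$ is the componentwise positive part, and $\mathbf 1=(1,\dots,1)$;
- $m=p+q\ge1$, $g=(c,h)$, and $J$ is the Jacobian of $g$;
- multipliers are written $\nu=(\mu,\lambda)\in\mathcal C:=\mathbb R^p_+\times\mathbb R^q$, and $\Pi$ is the projection onto $\mathcal C$;
- $\mathcal L(x,\nu)=f(x)+\nu^Tg(x)$, and $\nabla\mathcal L$ is its gradient in $x$;
- $\Phi=\frac12\|\Pi(g)\|^2=\frac12(\|c_+\|^2+\|h\|^2)$, so that $\nabla\Phi=J^T\Pi(g)$;
- order $1$ means $C^1$ and order $\infty$ means $C^\infty$; higher orders and analyticity are required only near the point under study;
- $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

# 2 The joint sequential optimality condition

We begin by recalling the conditions to be strengthened.

**Definition 2.1** ([18])**.** *A feasible point $x^*$ satisfies DCAKKT if there are $x^k\to x^*$, $\nu^k=(\mu^k,\lambda^k)\in\mathcal C$ and $\epsilon_k\downarrow0$ such that $\epsilon_k\|\nu^k\|\to0$,*

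$$\nabla\mathcal L(x^k,\nu^k)\to0, \tag{2}$$

*$\mu_i^k=0$ whenever $c_i<0$ on $\mathcal B[x^k,\epsilon_k]$, and $\lambda^k_jh_j(x^k)\ge0$ whenever $h_j$ has no zero in $\mathcal B[x^k,\epsilon_k]$. It satisfies DICAKKT if, moreover,*

$$\nu_i^kg_i(x^k)\to0\quad\text{for all } i. \tag{3}$$

The next definition asks for all the signs to be correct at a single auxiliary point. Sign requirements of this type occur in the enhanced Fritz John conditions [7].

**Definition 2.2** (JDCAKKT and JDICAKKT)**.** *A feasible point $x^*$ satisfies the* joint DCAKKT *(JDCAKKT) condition if there are $x^k\to x^*$, $y^k\to x^*$ and $\nu^k\in\mathcal C$ satisfying (2) and*

$$\|\nu^k\|\,\|y^k-x^k\|\to0,\qquad \nu_i^kg_i(y^k)>0\ \text{ whenever }\nu_i^k\ne0. \tag{4}$$

*If (3) also holds, $x^*$ satisfies the* joint DICAKKT *(JDICAKKT) condition.*

Since $g$ is locally Lipschitz, (4) shows that (3) may be checked at $y^k$ instead of $x^k$. If $g$ has order $2$, the same is true of (2). In that case one may take $x^k=y^k$, which gives the exact sign control sought in [1, 14].

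**Theorem 2.1.** *Every local minimizer of (1) satisfies JDICAKKT. Moreover, JDCAKKT implies DCAKKT, and JDICAKKT implies DICAKKT.*

*Proof.* At a local minimizer, the penalty argument in the proof of [18, Theorem 2.1] provides $x^k\to x^*$ and $\rho_k\to\infty$ such that $\rho_k\Phi(x^k)\to0$ and (2) holds with $\nu^k=\rho_k\Pi(g(x^k))$. Take $y^k=x^k$.

For the implications, set $\epsilon_k=\|y^k-x^k\|+1/(k(1+\|\nu^k\|))$ and pass to a subsequence on which $\epsilon_k$ decreases. Then $\epsilon_k\|\nu^k\|\to0$ and $y^k\in\mathcal B[x^k,\epsilon_k]$. If $c_i<0$ on this ball, (4) gives $\mu_i^k=0$. If $h_j$ has no zero in it, then $h_j(x^k)$ and $h_j(y^k)$ have the same sign, so $\lambda_j^kh_j(x^k)\ge0$. □

**Example 2.1** (DICAKKT does not imply JDCAKKT)**.** Minimize $x_1-x_2$ subject to $c_1=-x_1^2/2+x_2\le0$ and $c_2=-x_1^2/2-x_2\le0$. The origin satisfies DICAKKT [18, Example 3.2]. Condition (2) gives $(\mu_1^k+\mu_2^k)x_1^k\to1$ and $\mu_1^k-\mu_2^k\to1$, so both multipliers tend to infinity. Since $c_1+c_2\le0$ everywhere, (4) is impossible.

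# 3 Relating JDCAKKT to the augmented Lagrangian method with growing safeguards

Fix $\rho_1>0$, $\gamma>1$ and $0<r<1$, and let $\mathcal P=\{\rho_1\gamma^j:j=0,1,\dots\}$. Throughout the paper, the safeguard radius is a function

$$R:\mathcal P\to[1,\infty)\quad\text{with}\quad R(\rho)=o(\rho).$$

Asymptotic statements about $R$ refer to $\rho\to\infty$ in $\mathcal P$. Put $B(\rho)=[0,R(\rho)]^p\times[-R(\rho),R(\rho)]^q$.

---

**The augmented Lagrangian method with safeguard radius $R$ (ALM($R$))**

---

**Step 0** Choose tolerances $\theta_k\downarrow0$ and $\bar\nu^1=(\bar\mu^1,\bar\lambda^1)\in B(\rho_1)$. Set $k\leftarrow1$.

**Step 1** Find $x^k$ such that $\|\nabla\mathcal L(x^k,\nu^k)\|\le\theta_k$, where $\nu^k=\Pi(\bar\nu^k+\rho_kg(x^k))$.

**Step 2** Let $V_k=\|(\max\{c(x^k),-\bar\mu^k/\rho_k\},\,h(x^k))\|_\infty$. If $k=1$ or $V_k\le rV_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

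**Step 3** Choose $\bar\nu^{k+1}\in B(\rho_{k+1})$, set $k\leftarrow k+1$, and return to Step 1.

---

We consider infinite runs. A run has *projected estimates* if $\bar\nu^{k+1}$ is always the projection of $\nu^k$ onto $B(\rho_{k+1})$. The algorithm of [18] is covered by a constant $R$. The elastic method of [8], with its standard boxes, is covered by $R\asymp\rho^a$. It uses a different norm in Step 2, which does not affect our arguments.

Most of the analysis depends only on the following properties of the iterates.

**Definition 3.1.** *An* AL sequence *at a feasible point $x^*$ consists of $x^k\to x^*$, $\rho_k\to\infty$, $\bar\nu^k\in\mathcal C$ and $M_k\ge\max\{1,\|\bar\nu^k\|\}$ such that (2) holds with $\nu^k=\Pi(\bar\nu^k+\rho_kg(x^k))$. We associate with it*

$$\delta_k=M_k^2/\rho_k,\qquad \Lambda_k=\|\nu^k\|+M_k.$$

If $x^*$ is a feasible limit point of a run with unbounded penalty parameters, a subsequence of the run is an AL sequence with $M_k=\sqrt m\,R(\rho_k)$. We usually omit the index $k$. Since $\Pi$ is nonexpansive and positively homogeneous,

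$$\|\nu-\rho\Pi(g(x))\|\le M,\qquad \Lambda\le2M+\rho\sqrt{2\Phi(x)}. \tag{5}$$

Our first tool is the perturbation argument of Brøndsted-Rockafellar and Ekeland [10, 13], applied to the Fenchel-Young gap of the quadratic penalty.

**Lemma 3.1.** *Consider a term of an AL sequence, and let $\eta>0$. There is $y\in\mathbb R^n$ such that, with $\hat\nu=\rho\Pi(g(y))$,*

$$\|y-x\|\le\frac{\delta}{2\eta},\qquad\|\hat\nu-\nu\|\le M,\qquad\|J(y)^T(\hat\nu-\nu)\|\le\eta.$$

*Proof.* Define the $C^1$ function

$$
\Gamma(y)=\rho\Phi(y)-\nu^Tg(y)+\frac{\|\nu\|^2}{2\rho}
=\frac{\|\rho\Pi(g(y))-\nu\|^2}{2\rho}+\nu^T\big(\Pi(g(y))-g(y)\big).
$$

Both terms on the right are nonnegative. Consider the contribution of the index $i$ to $\Gamma(x)$. If $\Pi(g(x))_i=g_i(x)$, then $\nu_i=\bar\nu_i+\rho g_i(x)$ and the contribution is $\bar\nu_i^2/(2\rho)$. Otherwise it is zero when $\nu_i=0$, and equals $(\bar\nu_i^2-\rho^2g_i(x)^2)/(2\rho)$ when $\nu_i>0$. Thus $\Gamma(x)\le\delta/2$.

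Let $y$ minimize the coercive function $\Gamma+\eta\|\cdot-x\|$. The inequality $\Gamma(y)+\eta\|y-x\|\le\delta/2$ gives the first two bounds. Minimality also gives $\|\nabla\Gamma(y)\|\le\eta$, which is the third. □

**Proposition 3.1.** *Suppose that an AL sequence at $x^*$ satisfies $\Lambda\delta\to0$, and that $M$ is bounded or $g$ has order $2$. Then $x^*$ satisfies JDCAKKT. If also $\Lambda^2=o(\rho)$, it satisfies JDICAKKT.*

*Proof.* Apply Lemma 3.1 with $\eta=\sqrt{\Lambda\delta}\to0$. Then $\|\hat\nu\|\le\Lambda$ and $\Lambda\|y-x\|\le\eta/2$. As $\Lambda\ge1$, we get $y\to x^*$, and $(x,y,\hat\nu)$ satisfies (4). Furthermore,

$$\|\nabla\mathcal L(x,\hat\nu)\|\le\|\nabla\mathcal L(x,\nu)\|+\eta+M\|J(x)-J(y)\|.$$

The last term tends to zero by continuity if $M$ is bounded. It is $O(\Lambda\|y-x\|)$ if $g$ has order $2$. This proves (2). Finally, $0\le\hat\nu_ig_i(y)=\hat\nu_i^2/\rho\le\Lambda^2/\rho$. □

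**Lemma 3.2.** *A feasible limit point $x^*$ of a run with bounded penalty parameters is a KKT point and satisfies JDICAKKT.*

*Proof.* Eventually $\rho_k$ is constant, so $V_k\to0$ and $\bar\nu^k$ is bounded. Take a subsequence with $x^k\to x^*$ and $\nu^k\to\nu^*$. If $c_i(x^*)<0$, then $V_k\to0$ forces $\bar\mu_i^k\to0$ along it, and hence $\mu_i^*=0$. Therefore $(x^*,\nu^*)$ is a KKT pair, as in [18, Lemma 3.1].

Now $\Pi(\nu^*+kg(x^*))=\nu^*$ for all $k$. Apply Proposition 3.1 to the AL sequence $x^k=x^*$, $\bar\nu^k=\nu^*$, $\rho_k=k$, $M_k=1+\|\nu^*\|$. □

When $\Lambda\delta$ is large, a displacement of length $\delta$ can change the gradient of the Lagrangian by a large amount. We compensate for this change by adjusting the multipliers. The next lemma does so in a linear model, with bounds independent of the Hessian, which may be large and indefinite. Its proof is a finite-dimensional resonance argument in the spirit of Landesman and Lazer [17].

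**Lemma 3.3.** *Let $N=m+n$ and $W=(20N)^{n+1}$. For every symmetric $H\in\mathbb R^{n\times n}$, all $a_1,\dots,a_m\in\mathbb R^n$ and every $\eta>0$, there are $u\in\mathbb R^n$ and $\sigma\in[-1,1]^m$ such that*

$$\eta\|u\|\le W,\qquad\max_i|a_i^Tu|\le W,\qquad\Big\|Hu+\sum_i\sigma_ia_i\Big\|\le\sqrt n\,\eta,$$

*and $a_i^Tu>1$ whenever $\sigma_i>-1$.*

*Proof.* Let $A\in\mathbb R^{N\times n}$ have the rows $a_i^T$, followed by the rows of $\eta I$. Since $A^TA$ is positive definite, there is an invertible $E$ such that $U=AE$ has orthonormal columns and $E^THE=D=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$.

Let $\psi(t)=\max\{-1,\min\{1,2t-3\}\}$, applied componentwise to vectors, and put $b(z)=U^T\psi(Uz)$. Because $t\psi(t)\ge|t|-4$,

$$\|b(z)\|\le\sqrt N,\qquad z^Tb(z)\ge\|Uz\|_1-4N\ge\|z\|-4N.$$

For each $l$, at most one of the $n+1$ numbers $\omega\in\{1,20N,\dots,(20N)^n\}$ satisfies $1/(20N)<\omega|\kappa_l|<1$. Fix an $\omega$ for which this happens for no $l$, and let $L=\{l:\omega|\kappa_l|\ge1\}$. Let $S$ be diagonal, with entries $\operatorname{sign}\kappa_l$ for $l\in L$ and $1$ otherwise. The continuous map $F(z)=S(\omega Dz+b(z))$ satisfies

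$$
\begin{aligned}
z^TF(z)&\ge\|z_L\|^2-\frac{\|z\|^2}{20N}+z^Tb(z)-2\sqrt N\,\|z_L\|\\
&\ge\|z\|-\frac{\|z\|^2}{20N}-5N.
\end{aligned}
$$

Thus $z^TF(z)\ge0$ on the sphere $\|z\|=10N$. By Brouwer's theorem, $F$ has a zero $z$ with $\|z\|\le10N$.

Set $v=Ez$, $u=\omega v$ and $\sigma_i=\psi(a_i^Tv)$. Then $\|Au\|=\omega\|z\|\le W$, which gives the first two bounds. The equation $F(z)=0$ is equivalent to $Hu+A^T\psi(Av)=0$, that is,

$$Hu+\sum_i\sigma_ia_i=-\eta\,\psi(\eta v).$$

This gives the third bound. If $\sigma_i>-1$, then $a_i^Tv>1$, and so $a_i^Tu>1$. □

**Proposition 3.2.** *Let $g$ have order $s\in(2,3]$. If an AL sequence at $x^*$ satisfies*

$$M\delta\to0\quad\text{and}\quad\Lambda\delta^{s-1}\to0,$$

*then $x^*$ satisfies JDCAKKT, and the two primal sequences in Definition 2.2 can be taken equal.*

*Proof.* Put $\eta=(M\delta+\Lambda\delta^{s-1})^{1/3}\to0$, and assume $\eta\le1$. Define

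$$
b_i=\operatorname{sign}(\nu_i)\min\{|\nu_i|,(W+1)M\},\qquad a_i=b_i\nabla g_i(x),\qquad H=\delta\sum_i\nu_i\nabla^2g_i(x).
$$

With $u$ and $\sigma$ from Lemma 3.3, set

$$y=x+\delta u,\qquad\hat\nu_i=\nu_i+\sigma_ib_i.$$

Each $\hat\nu_i$ is zero or has the common sign of $\nu_i$ and $b_i$, so $\hat\nu\in\mathcal C$. Also $\|y-x\|\le W\delta/\eta$. Hence $M\|y-x\|\le W\eta^2$ and $y\to x^*$.

To verify stationarity, write

$$
\begin{aligned}
\nabla\mathcal L(y,\hat\nu)={}&\nabla\mathcal L(x,\nu)+\big[\nabla f(y)-\nabla f(x)\big]+\Big[Hu+\sum_i\sigma_ia_i\Big]\\
&+\sum_i\nu_i\big[\nabla g_i(y)-\nabla g_i(x)-\nabla^2g_i(x)(y-x)\big]\\
&+\sum_i\sigma_ib_i\big[\nabla g_i(y)-\nabla g_i(x)\big].
\end{aligned}
$$

The first line tends to zero. The second is $O(\Lambda(\delta/\eta)^{s-1})=O(\eta)$, because $s-1\le2$. The third is $O(M\|y-x\|)=O(\eta^2)$. Thus $\nabla\mathcal L(y,\hat\nu)\to0$.

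It remains to check the signs. The remainder in the first-order expansion of $b_ig_i$ at $x$ is $O(M\|y-x\|^2)=O(\delta\eta)$. For large $k$, therefore,

$$b_ig_i(y)\ge b_ig_i(x)+\delta\big(a_i^Tu-\tfrac12\big). \tag{6}$$

Suppose $\hat\nu_i\ne0$. Then $\nu_i\neq0$, so $\rho g_i(x)=\nu_i-\bar\nu_i$. There are two cases.

(i) If $|\nu_i|\le(W+1)M$, then $b_i=\nu_i$ and $\sigma_i>-1$. Hence $a_i^Tu>1$, while $b_ig_i(x)=\nu_i(\nu_i-\bar\nu_i)/\rho\ge-\delta/4$.

(ii) If $|\nu_i|>(W+1)M$, then $b_ig_i(x)\ge(W+1)W\delta$, while $a_i^Tu\ge-W$.

In both cases (6) gives $b_ig_i(y)>0$, that is, $\hat\nu_ig_i(y)>0$. □

We can now state the extension of [18, Theorem 3.1], whose hypotheses correspond to $s=1$.

**Theorem 3.1.** *Let $x^*$ be a feasible limit point of a run of ALM($R$), and let $g$ have order $s\in[1,\infty]$. Suppose that*

$$
R(\rho)=O(\rho^{e(s)}),\qquad e(s)=\begin{cases}0,&1\le s\le2,\\[2pt] \dfrac{s-2}{2s-2},&2<s\le3,\\[6pt] 1/4,&s>3.\end{cases} \tag{7}
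$$

*Then $x^*$ satisfies JDCAKKT.*

*Proof.* By Lemma 3.2, we may assume that the run provides an AL sequence with $M=\sqrt m\,R(\rho)$. By (5) and feasibility, $\Lambda=o(\rho)$.

If $s\le2$, then $M$ is bounded and $\Lambda\delta\to0$, so Proposition 3.1 applies. If $2<s\le3$, then (7) says that $\rho\delta^{s-1}=O(1)$, and hence $\Lambda\delta^{s-1}\to0$. Moreover $M\delta=M^3/\rho\to0$, since $e(s)\le1/4$. So Proposition 3.2 applies. The case $s>3$ follows from the case $s=3$. □

Following [5, 18], we say that the *KL inequality* holds at a feasible point $x^*$ if, near $x^*$,

$$\Phi(x)\le\varphi(x)\|\nabla\Phi(x)\|\quad\text{for some }\varphi\text{ with }\lim_{x\to x^*}\varphi(x)=0. \tag{8}$$

Equivalently, no sequence tending to $x^*$ has $\Phi>0$ and $\|\nabla\Phi\|=O(\Phi)$. This inequality improves the estimate $\Lambda=o(\rho)$. Item (a) below is the argument of [5].

**Lemma 3.4.** *Consider an AL sequence at a point where (8) holds.*

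*(a) If $M$ is bounded, then $\Lambda=o(\rho^{1/2})$.*

*(b) If $g$ has order $2$ and $\delta\to0$, then $\Lambda=o(\rho^{1/2}+\rho^{2/3}\delta^{1/3})$.*

*Proof.* By (2), $J(x)^T\nu$ is bounded. In case (a), (5) then shows that $\rho\nabla\Phi(x)$ is bounded. So $\rho\Phi(x)\to0$ by (8), and (5) gives the claim.

For (b), apply Lemma 3.1 with $\eta=1+\sqrt{\Lambda\delta}$. Then $y\to x^*$, and

$$\rho\nabla\Phi(y)=J(y)^T(\hat\nu-\nu)+(J(y)-J(x))^T\nu+J(x)^T\nu$$

has norm $O(\eta+\Lambda\delta/\eta+1)=O(\eta)$. By (8), $\|\hat\nu\|^2=2\rho^2\Phi(y)=o(\rho\eta)$. Since $\Lambda\le\|\hat\nu\|+2M$ and $M^2=o(\rho)$,

$$\Lambda^2=o\big(\rho(1+\sqrt{\Lambda\delta})\big).$$

Along the indices with $\Lambda\delta\le1$, this gives $\Lambda^2=o(\rho)$. Along the others, it gives $\Lambda^3=o(\rho^2\delta)$. □

**Theorem 3.2.** *Let $x^*$ be a feasible limit point of a run of ALM($R$), and suppose that (8) holds at $x^*$.*

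*(a) If $R$ is bounded, or if $g$ has order $2$ and $R(\rho)=O(\rho^{1/4})$, then $x^*$ satisfies JDICAKKT.*

*(b) If $g$ has order $s\in[2,\infty]$ and*

$$
R(\rho)=\begin{cases}O\big(\rho^{(3s-4)/(6s-4)}\big),&2\le s<8/3,\\[2pt] o(\rho^{1/3}),&s\ge8/3,\end{cases} \tag{9}
$$

*then $x^*$ satisfies JDCAKKT.*

*Proof.* As before, we may work with an AL sequence with $M=\sqrt m\,R(\rho)$.

In (a) we have $\delta=O(\rho^{-1/2})$, and Lemma 3.4 gives $\Lambda=o(\rho^{1/2})$ under either hypothesis. Hence $\Lambda\delta\to0$, and Proposition 3.1 applies.

In (b), the case $s=2$ follows from (a), and the case $s>8/3$ follows from $s=8/3$. Let $2<s\le8/3$. Then (9) gives $M\delta\to0$ and $\delta=O(\rho^{-2/(3s-2)})$. By Lemma 3.4(b),

$$\Lambda\delta^{s-1}=o\big(\rho^{1/2}\delta^{s-1}+(\rho^2\delta^{3s-2})^{1/3}\big).$$

Both terms in parentheses are bounded, the first because $2(s-1)/(3s-2)\ge1/2$. Proposition 3.2 concludes the proof. □

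For analytic constraints, correct signs already force complementarity in the image. A related implication is obtained by desingularization in [19]. We use a curve selection argument, of the kind that underlies the KL inequality [16].

**Lemma 3.5.** *Let $g$ be analytic near a feasible point $x^*$. Suppose that $y^k\to x^*$, $\nu^k\in\mathcal C$, $\nu_i^kg_i(y^k)\ge0$ for all $i$, and $\|J(y^k)^T\nu^k\|\le C$ for a constant $C$. Then $(\nu^k)^Tg(y^k)\to0$. Moreover, (8) holds at every feasible point near which $g$ is analytic.*

*Proof.* The multipliers of constraints inactive at $x^*$ eventually vanish, so we may assume $g(x^*)=0$. Suppose that $(\nu^k)^Tg(y^k)\ge\kappa>0$ along a subsequence. Let $Z$ be the set of points $y$, in a small closed ball around $x^*$, for which some $\nu\in\mathcal C$ satisfies

$$\nu_ig_i(y)\ge0\ \text{ for all } i,\qquad\|J(y)^T\nu\|\le C,\qquad\nu^Tg(y)\ge\kappa.$$

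This set is definable in the o-minimal structure $\mathbb R_{\rm an}$, and $x^*\in\overline Z\setminus Z$.

We use two standard facts [12]. A point in the closure of a definable set is the limit of a definable curve in the set. A definable function on $(0,\tau)$ is $C^1$, monotone and of constant sign near $0$. They give a definable $C^1$ curve $y:(0,\tau]\to Z$, with $y(t)\to x^*$ as $t\to0$, whose coordinates are monotone. In particular, its length is finite.

After reducing $\tau$, each $|g_i\circ y|$ is either identically zero, or positive and nondecreasing. For the indices of the second kind, which exist, let $\ell_i=(\log|g_i\circ y|)'\ge0$. Reducing $\tau$ again, one of these functions, $\ell_{i_0}$, is the smallest throughout. For each $t$ and a corresponding $\nu$, summing over those indices gives

$$C\|y'(t)\|\ge\nu^TJ(y(t))y'(t)=\sum_i\nu_ig_i(y(t))\,\ell_i(t)\ge\kappa\,\ell_{i_0}(t).$$

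The left side is integrable. The right side is not, since $g_{i_0}(y(t))\to0$. This contradiction proves the first assertion.

If (8) failed along a sequence $y^k$, the multipliers $\nu^k=\Pi(g(y^k))/\Phi(y^k)$ would satisfy the hypotheses with $(\nu^k)^Tg(y^k)=2$, which is impossible. □

**Theorem 3.3.** *Let $x^*$ be a feasible limit point of a run of ALM($R$). If $g$ is analytic near $x^*$ and $R(\rho)=o(\rho^{1/3})$, then $x^*$ satisfies JDICAKKT.*

*Proof.* By Lemma 3.2, assume $\rho_k\to\infty$. Inequality (8) holds by Lemma 3.5. The proof of Theorem 3.2(b) with $s=8/3$ then gives sequences satisfying (2) and (4) with $x^k=y^k$. By Lemma 3.5, the sum of the nonnegative terms $\nu_i^kg_i(y^k)$ tends to zero, which proves (3). □

**Remark 3.1.** The objective function is only required to be $C^1$ in all these results. Also, Propositions 3.1 and 3.2 do not involve a safeguard. They apply to any rule for choosing $\bar\nu^k\in\mathcal C$, and their growth hypotheses can be monitored during a run.

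# 4 The growth limits are sharp

Each counterexample below consists of approximately stationary points of subproblems whose estimates sit at the upper corner of the box. We first show that such points occur in actual runs, even with projected estimates.

**Definition 4.1.** *The origin is* attainable *for problem (1) if it is feasible and there are $\varrho_j\uparrow\infty$ in $\mathcal P$ and $\xi^j\to0$ such that*

$$\nabla\mathcal L\big(\xi^j,\Pi(R(\varrho_j)\mathbf 1+\varrho_jg(\xi^j))\big)\to0.$$

**Lemma 4.1.** *Suppose that the origin is attainable. Let $\zeta\in C^\infty(\mathbb R)$ satisfy $\zeta(0)=\zeta'(0)=\zeta'(1)=0$ and $\zeta(1)=1$. Consider the problem in $\mathbb R^{n+1}$ with data*

$$\tilde f(x,\tau)=(1-\zeta(\tau))f(x),\qquad\tilde g(x,\tau)=(1-\zeta(\tau))g(x)+\zeta(\tau)\mathbf 1. \tag{10}$$

*For suitable tolerances, the origin is a feasible limit point of a run of ALM($R$) with projected estimates on this problem.*

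*Proof.* At $\tau=0$, the data and their $x$-derivatives are those of (1), and the $\tau$-derivatives vanish. At $\bar z=(0,1)$, all gradients vanish and $\tilde g=\mathbf 1$. So $\bar z$ is acceptable in Step 1 of every iteration, and gives $V_k=1$.

If the $k$-th iterate is $\bar z$ and $\rho_k$ is large, every entry of $\nu^k$ is at least

$$\rho_k-R(\rho_k)\ge\max\{R(\rho_k),R(\gamma\rho_k)\}.$$

Projection then gives $\bar\nu^{k+1}=R(\rho_{k+1})\mathbf 1$. Discard finitely many $j$, so that this applies whenever $\rho_{k+1}$ is one of the $\varrho_j$.

Take $(\xi^j,0)$ as the $k$-th iterate if the previous iterate is $\bar z$, $\rho_k=\varrho_j$, and $j$ has not been used before. Otherwise take $\bar z$. The first alternative occurs infinitely often. If it did not, the test in Step 2 would eventually always fail, and $\rho_k$ would pass through every large element of $\mathcal P$, triggering that alternative again.

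The residuals of this run tend to zero, so they are bounded by some sequence $\theta_k\downarrow0$. □

Except in Example 4.1, we choose $\zeta$ to vanish near $0$. Near the origin, (10) then only adds a variable on which nothing depends. This does not affect smoothness, (8), DCAKKT or DICAKKT.

From now on we omit the index $j$, writing $\rho=\varrho_j$ and $R=R(\varrho_j)$. Most examples contain the constraint

$$c_1=-x_1x_3^2\le0.$$

Along any DCAKKT sequence for such a problem,

$$x_1^k>\epsilon_k\ \text{ for large }k\quad\Longrightarrow\quad\mu_1^k(x_3^k)^2\to0. \tag{11}$$

Indeed, if $\mu_1^k>0$, then $c_1(y)\ge0$ for some $y\in\mathcal B[x^k,\epsilon_k]$. Since $y_1>0$, we have $y_3=0$, and thus $|x_3^k|\le\epsilon_k$.

The first example is a degenerate variant of [18, Example 3.1].

**Example 4.1** (polynomial data)**.** Suppose $R\ne o(\rho^{1/3})$, so that $R^3\ge4\kappa\rho$ along a sequence, for some $\kappa>0$. Consider

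$$\min\ \kappa x_1-x_2\quad\text{s.t.}\quad c_1\le0,\quad c_2=x_1x_2\le0.$$

Take $x_1=1/R$ and $x_2=0$, so that $\mu_2=R$. By the intermediate value theorem, some $x_3$ with $0<x_3^2\le2\kappa/R$ satisfies $(R-\rho x_3^2/R)x_3^2=\kappa$, that is, $\mu_1x_3^2=\kappa$. The first two components of $\nabla\mathcal L$ vanish, and the third has modulus at most $2|x_3|\to0$. The origin is attainable.

Along a DCAKKT sequence, $\mu_2x_1\to1$ and $\mu_2\epsilon\to0$, so $x_1>\epsilon$ eventually. By (11) and the first component of (2), $\mu_2x_2\to-\kappa$, so $x_2<-\epsilon$ eventually. Then $c_2<0$ on $\mathcal B[x,\epsilon]$, which forces $\mu_2=0$. Hence DCAKKT fails.

To keep the data polynomial, use $\zeta(\tau)=-\tau^2+6\tau^3-4\tau^4$ in (10). Near the origin $\zeta\le0$, so $\tilde c_i(x,\tau)\ge0$ implies $c_i(x)\ge0$. The $x$-gradient of the new Lagrangian is $(1-\zeta)\nabla\mathcal L$. A DCAKKT sequence for (10) would therefore project to one for the original problem, so none exists.

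In the remaining examples we assume $R=o(\rho^{1/3})$, and work along sequences with $R\to\infty$. Put

$$d=\frac{R^2}{4\rho},\qquad\text{so that}\qquad Rd\to0,\quad\rho d^3\to0.$$

At $x_1=d$ and $x_3=\sqrt{2/R}$, the multiplier of $c_1$ is $\mu_1=R/2$. In terms of the coordinate vectors $e_i$,

$$\mu_1\nabla c_1=-e_1-d\sqrt{2R}\,e_3\to-e_1. \tag{12}$$

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$, supported in $(1,2)$ and equal to $1$ near $3/2$. The functions $\chi_j(t)=\chi(2^jt)$ have disjoint supports, and $\chi_j=1$ near $t_j=3\cdot2^{-j-1}$. If $|a_j|\le2^{-j^2}$, the sums $\sum a_j\chi_j$ and $\sum a_j\chi_j^2$ are $C^\infty$. The coefficients of all such sums below tend to zero, and we pass to a subsequence, relabelled, on which they obey this bound.

**Example 4.2** ($C^\infty$ data)**.** Suppose $R/\rho^{1/4}\to\infty$ along a sequence. Set $v=\sqrt\rho/R^2\to0$ and $A=R+\rho v$, so that $Ad^2\ge1/(16v)\to\infty$. In the variables $(x_1,x_2,x_3,x_4,t)$, minimize $x_1+x_4$ subject to $c_1\le0$ and

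$$
c_2=\sum_j\chi_j(t)\left[v_j+\frac1{A_j}\left(\frac{x_2(x_1-d_j)^2+x_2^3/3}{d_j^2}-x_4\right)\right]\le0.
$$

The coefficients of the bracketed polynomials tend to zero, so $c_2$ is $C^\infty$ by our convention. At $(d,0,\sqrt{2/R},0,t_j)$, we have $\mu_2=A$ and $\mu_2\nabla c_2=-e_4$. By (12), the origin is attainable.

Consider a DCAKKT sequence. The $x_4$-component of (2) shows that $t$ lies in the support of some $\chi_j$, with $j\to\infty$, and that $\mu_2\chi_j(t)/A_j\to1$. The $x_2$-component then gives $x_1/d_j\to1$ and $x_2/d_j\to0$. In particular $\mu_2x_1\ge(1-o(1))A_jd_j\to\infty$, so $x_1>\epsilon$ eventually. By (11), the $x_1$-component of $\nabla\mathcal L$ tends to $1$. Hence DCAKKT fails.

For finite orders $s\in[2,3]$, we use

$$G(x_1,x_2)=\frac{(x_1)_+^{s+2}}{x_1^2+x_2^2},\qquad G(0,0)=0.$$

This function is positively homogeneous of degree $s$ and is $C^3$ away from the origin, so it has order $s$. Near the origin,

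$$\partial_1G\ge G^{4/5}\ge0,\qquad|\partial_2G|\le2(x_1)_+. \tag{13}$$

For the first inequality, note that $x_1>0$ gives $\partial_1G\ge sG/x_1$ and $G\ge x_1^5$. We also have $G(d,d)=d^s/2$ and $\nabla G(d,d)=\frac12d^{s-1}(s+1,-1)$. Define

$$A=\frac{2d^{1-s}}{s+2},\qquad v=\frac{A-R}{\rho}-\frac{d^s}2.$$

Since $R/A=O(Rd)\to0$ and $\rho d^s/A=O(\rho d^3)\to0$,

$$v=(1+o(1))\frac A\rho\asymp\frac1{\rho d^{s-1}}. \tag{14}$$

In particular, $v$ is eventually positive.

**Example 4.3** (order $2\le s\le3$)**.** Suppose that (7) fails. Then $\rho d^{s-1}\asymp R^{2s-2}/\rho^{s-2}\to\infty$ along a sequence, and $v\to0$ by (14). Consider

$$\min\ \frac{x_1+x_2}{s+2}\quad\text{s.t.}\quad c_1\le0,\quad c_2=G(x_1,x_2)+\sum_jv_j\chi_j(t)\le0.$$

At $(d,d,\sqrt{2/R},t_j)$, we have $\mu_2=A$ and $\nabla f+\mu_2\nabla c_2=e_1$. By (12), the origin is attainable.

Along a DCAKKT sequence, $\mu_2\partial_2G\to-1/(s+2)$. By (13), $\liminf\mu_2x_1>0$, so $x_1>\epsilon$ eventually. By (11) and (13), the $x_1$-component of $\nabla\mathcal L$ is then at least $1/(s+2)-o(1)$. Hence DCAKKT fails.

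To enforce the KL inequality, we add an equality constraint whose multiplier vanishes at the chosen points, but which removes the nearly critical points of $\Phi$.

**Lemma 4.2.** *Let $w_j>0$ and $K_j>0$ satisfy $K_j\to\infty$ and $K_jw_j\to0$. With the above convention on subsequences, define*

$$w(t)=\sum_jw_j\chi_j(t),\qquad\ell(t)=\sum_jK_jw_j^2\chi_j(t)^2,$$

*and, with a further variable $z$,*

$$P=(G+w^2-z^2)_+,\qquad h=\sqrt2\,(z-\ell)(w-z),\qquad\Psi=\tfrac12(P^2+h^2).$$

*Then $\Psi=o(|\partial_1\Psi|+|\partial_z\Psi|)$ as $(x_1,x_2,t,z)\to0$.*

*Proof.* Otherwise, along a sequence tending to the origin, $Q=\sqrt{2\Psi}$ is positive and both derivatives are $O(Q^2)$. Let $\beta=\max\{w,|z|,\sqrt G\}\to0$. Since $0\le\ell\le o(1)\,w$, we have $\beta>0$ and $Q=O(\beta^2)$. Pass to a subsequence on which

$$(w/\beta,\ z/\beta,\ G/\beta^2)\to(\bar w,\bar z,\bar G),\qquad(P,h)/Q\to(a,b).$$

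Dividing $\partial_z\Psi=-2zP+\sqrt2(w+\ell-2z)h$ by $Q\beta$ gives

$$-2\bar za+\sqrt2(\bar w-2\bar z)b=0. \tag{15}$$

If $a=0$, then $\bar w=2\bar z$ and $P/\beta^2\to\bar G+3\bar w^2/4>0$. This contradicts $P=o(Q)$. Thus $a>0$.

By (13), $PG^{4/5}\le\partial_1\Psi=O(Q^2)$, so $G=O(Q^{5/4})=o(Q)$. Consequently $\bar G=0$ and $(w^2-z^2)/Q\to a>0$, which yields $\bar w=1$. From

$$(P-G,\ h)=(w-z)\big(w+z,\ \sqrt2(z-\ell)\big),$$

we see that $(a,b)$ is a nonzero multiple of the nonzero vector $(1+\bar z,\sqrt2\bar z)$. Then (15) reduces to $-6\bar z^2=0$.

We have shown that $z=o(w)$, $\Psi=O(w^4)$ and $G=O(w^{5/2})$. A direct computation, together with $3z^2-3\ell z+\ell^2\ge\frac34z^2$ and $w-z\ge w/2$, now gives

$$
\begin{aligned}
-\tfrac12\partial_z\Psi&=zG+(w-z)(3z^2-3\ell z+\ell^2+\ell w)\\
&\ge-|z|G+\tfrac38wz^2+\tfrac12\ell w^2\ \ge\ \tfrac12\ell w^2-\frac{2G^2}{3w}.
\end{aligned}
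$$

As $w>0$ and $t\to0$, we have $\ell=K_jw^2$ with $j\to\infty$. The last expression is therefore $(K_j/2-O(1))w^4$. This contradicts $\partial_z\Psi=O(w^4)$. □

**Example 4.4** (KL inequality, order $2\le s<8/3$)**.** Suppose that (9) fails, so that $\rho^2d^{3s-2}\asymp R^{6s-4}/\rho^{3s-4}\to\infty$ along a sequence. With $v$ as in (14), set

$$w_j=\sqrt v,\qquad K_j=\frac{R}{\sqrt2\,\rho w_j^3}.$$

Then $K_j^2=2d/(\rho v^3)\asymp\rho^2d^{3s-2}\to\infty$ and $K_jw_j\asymp R/A\to0$. With $w$ and $h$ from Lemma 4.2, consider

$$\min\ \frac{x_1+x_2}{s+2}\quad\text{s.t.}\quad c_1\le0,\quad c_2=G+w^2-z^2\le0,\quad h=0.$$

At $(x_1,x_2,x_3,t,z)=(d,d,\sqrt{2/R},t_j,0)$, we have $h=-R/\rho$, so the equality multiplier is zero. As before, $\mu_2=A$ and $\nabla f+\mu_2\nabla c_2=e_1$, and the origin is attainable. The argument of Example 4.3 uses only (11) and the first two components of (2), which are unchanged. So DCAKKT fails.

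Finally, $\Phi=\frac12(c_1)_+^2+\Psi$ satisfies (8). Where $x_1\ge0$, we have $\Phi=\Psi$ and $\nabla\Phi=\nabla\Psi$, and Lemma 4.2 applies. Where $x_1<0$, we have $\partial_1\Psi=0$, so $\Psi=o(|\partial_z\Phi|)$ and $\frac12(c_1)_+^2=\frac12x_1\partial_1\Phi$.

**Example 4.5** (KL inequality and complementarity in the image)**.** Suppose $R/\rho^{1/4}\to\infty$ along a sequence. The numbers $w_j=\rho^{-1/4}$ and $K_j=R/(\sqrt2\rho^{1/4})$ satisfy the hypotheses of Lemma 4.2. In the variables $(y,t,z)$, consider the $C^\infty$ problem

$$\min\ -y\quad\text{s.t.}\quad e^y(w^2-z^2)\le0,\quad e^yh=0.$$

Lemma 4.2, restricted to $x_1=x_2=0$, shows that (8) holds at the origin. At $(0,t_j,0)$, the multipliers are $\mu=R+\sqrt\rho$ and $\lambda=0$. The only nonzero component of $\nabla\mathcal L$ is $-1+\mu w_j^2=R/\sqrt\rho\to0$, so the origin is attainable.

However, $\partial_y\mathcal L=-1+\nu^Tg$ identically. Thus (2) and (3) are incompatible, and DICAKKT fails.

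Together, the examples give the converses of Theorems 3.1-3.3 announced in the Introduction.

**Theorem 4.1.** *In each case below, there are a problem, tolerances, and a run of ALM($R$) with projected estimates that has a feasible limit point $x^*$ with the stated properties.*

*(a) If $s\in[1,\infty]$ and (7) fails: $g$ has order $s$, and DCAKKT fails at $x^*$.*

*(b) If $s\in[2,\infty]$ and (9) fails: $g$ has order $s$, (8) holds, and DCAKKT fails at $x^*$.*

*(c) If $R\ne O(\rho^{1/4})$: the data are $C^\infty$, (8) holds, and DICAKKT fails at $x^*$.*

*(d) If $R\ne o(\rho^{1/3})$: the data are polynomial, and DCAKKT fails at $x^*$.*

*Proof.* Lemma 4.1 turns each example into a run. Example 4.1 proves (d). By Lemma 3.5, it also proves (a)-(c) whenever $R\ne o(\rho^{1/3})$.

Assume then that $R=o(\rho^{1/3})$. For (a), use Example 4.3 with order $\max\{s,2\}$ if $s\le3$, and Example 4.2 if $s>3$. In (b), necessarily $s<8/3$, and Example 4.4 applies. Example 4.5 proves (c). □

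For a fixed box, AL-AKKT [3] implies every condition that holds at all feasible limit points, including JDCAKKT. The last example shows that the growth allowed by Theorem 3.3 produces limit points outside that theory.

**Example 4.6** (a limit point that fixed boxes cannot reach)**.** Let $R(\rho)=\max\{1,\rho^a\}$ with $2/7<a<1/3$, and consider

$$\min\ x_1-x_2\quad\text{s.t.}\quad c_1\le0,\quad c_2=x_1x_2+x_4^4\le0,\quad c_3=-x_2\le0.$$

Take $x_1=d$, $x_2=R/\rho$, $x_3=\sqrt{2/R}$, and $x_4>0$ with

$$x_4^4=(1/d-R)/\rho-x_1x_2=(4+o(1))/R^2.$$

Then $\mu=(R/2,1/d,0)$ and $\nabla\mathcal L=(4/R,\,0,\,-d\sqrt{2R},\,4x_4^3/d)$. The last entry is $O(\rho R^{-7/2})$, so this gradient tends to zero. Hence the origin is a limit point of ALM($R$) on (10), and it satisfies JDICAKKT by Theorem 3.3.

Suppose that it were also a limit point of a run with a bounded radius. It is not a KKT point, so $\rho_k\to\infty$ by Lemma 3.2. Along the corresponding AL sequence, $\mu_2x_1=1+\mu_3+o(1)$. Thus $x_1>0$ eventually, $\mu_1\le\bar\mu_1$ is bounded, and $\mu_2x_2\to-1$. It follows that $\mu_3\ge\rho|x_2|\ge\rho/(2\mu_2)$, and so $\mu_2^2x_1\ge\rho/2$. This contradicts the estimate $\mu_2^2=o(\rho)$ given by Lemmas 3.4(a) and 3.5.

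# 5 Final remarks

Domain complementarity holds at feasible limit points in a joint form, and for sufficiently regular constraints it does not require bounded multiplier estimates. For an elastic radius $R\asymp\rho^a$, any $a\le1/4$ preserves JDCAKKT when the constraints have Lipschitz Hessians, and any $a<1/3$ preserves JDICAKKT when they are analytic. The exponents $1/3\le a<1/2$, for which AKKT still holds [8], can lose DCAKKT on polynomial problems.

Two questions are not settled here. Under the KL inequality, orders $s<2$ were treated only for bounded $R$. Also, the runs in Theorem 4.1 use the freedom of Step 1 to accept any approximately stationary point, and they revisit an infeasible one. A particular inner solver may tolerate faster growth.
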